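# Fast A/B/n Testing in Stateful Environments: Near-Optimal Exact Comparison over the Full Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that acts on a sandbox, a simulator or a conversation changes what it later observes. We ask how many environment queries are needed to give each of $J$ such policies a horizon-$T$ trajectory with exactly its standalone law. Saved states can be resumed, and nothing else is assumed about the environment. Let $\Delta_t$ be the integral of the largest minus the smallest of the $J$ densities of the history at round $t$. Every exact design makes at least $1+\Delta_t/2$ round-$t$ queries in expectation. We construct one design, Trunk-and-Forest A/B testing (TFAB), that makes at most $1+O(\log^2J)\Delta_t$. Its cost beyond a single trajectory is therefore within a factor $O(\log^2J)$ of that of every exact design, for all policies, environments and finite horizons. The factor $\log^2J$ multiplying $\Delta_t$ is best possible. Designs that couple policies round by round, including tree coupling, can need almost $JT$ queries where TFAB needs barely more than $T$, even in a stationary bandit. As a by-product, the flow relaxation of group Steiner tree with $k$ groups has integrality ratio $O(\log^2k)$ on every tree.

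## 1 Introduction

Teams that develop interactive systems compare many closely related candidates, such as checkpoints, prompts and exploration settings. Separate runs of $J$ candidates for $T$ rounds take $JT$ interactions. Wen (2026) showed that much of this cost can be shared without changing the trajectory law of any candidate. His design, TCAB, maximally couples the next decisions of policies that are adjacent in a spanning tree.

That result has two limits. First, it assumes i.i.d. contexts and no carryover, which excludes an agent that edits files or holds a conversation. Second, its optimality holds one round at a time, among designs that share along tree edges. Optimality over arbitrary couplings and over the full horizon is left open.

We address both limits. The environment may depend on the whole history in an unknown way. The competing designs may use any coupling, schedule their queries in any order, and be tuned to the true environment, provided they remain exact in every environment.

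Three difficulties arise.

- **Per-round coupling is wasteful.** If two action distributions differ by $\varepsilon$ in every round, even a maximal coupling separates them after about $1/\varepsilon$ rounds. Their trajectory laws may remain close for about $1/\varepsilon^2$ rounds.
- **The trajectory laws are unknown.** They involve the environment, and a policy's action probabilities at a history become available only after that history has been paid for.
- **Errors accumulate with depth.** Following each branch with its largest probability under any policy has the right expected cost. The usual guarantee that this serves a given policy weakens as the horizon grows.

Our design measures progress by likelihood ratios instead of time. Particles follow the average of the $J$ policies. They split when the largest likelihood ratio doubles and are thinned when it halves. This ratio lies in $[1,J]$, so there are only about $\log_2J$ levels, whatever the horizon. We show that each level adds only a constant to the variance, however often it is crossed. Two independent populations of particles are then combined into an exact sample for every policy. A common initial path, the trunk, makes the extra cost proportional to the disagreement among the policies.

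**Contributions.**

1. We give an exact design for arbitrary history-dependent policies in arbitrary stateful environments (Theorem 5.1).
2. We show that its overhead above $T$ is within $O(\log^2J)$ of the overhead of every exact design, in every environment. The constant is absolute (Theorems 5.2 and 5.3).
3. We show that the optimal overhead can be as large as $\Omega(\log^2J)\sum_t\Delta_t$, so the upper bound is sharp (Theorem 5.4).
4. In the stationary model of Wen (2026), we show that all conditionally exact designs can lose a factor of almost $J$. We also show that no design has a uniform guarantee better than $J$ against competitors that may assume stationarity (Propositions 5.6 and 5.7).
5. We bound the variance of policy contrasts (Theorem 5.8) and derive the group Steiner bound (Corollary 6.1).

The results are theoretical, and we report no experiments.

## 2 Related literature

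**Exact comparison of learning algorithms.** Meng, Chen and Gao (2026) replay rewards between two stochastic bandit algorithms. Wen (2026) treats $J$ contextual policies and is the closest work. Li et al. (2011) and Mandel et al. (2016) replay a learner against a log. These methods rely on stationarity across rounds or episodes. Praharaj et al. (2026) run the learner in a fitted simulator and obtain asymptotic confidence intervals.

**Evaluating many policies in stateful systems.** The trajectory trees of Kearns, Mansour and Ng (1999) store one response for each action sequence and can be reused by every policy. We use the same object and minimize the part of it that is generated. Dann, Ghavamzadeh and Marinov (2023) and Chen, Pacchiano and Paschalidis (2024) estimate the values of many fixed policies in tabular Markov decision processes.

**Couplings of several laws.** Kleinberg and Tardos (2002) and Angel and Spinka (2019) couple known laws so that every pair disagrees with probability at most twice its total variation distance. Makur and Singh (2024) and Phan et al. (2026) study couplings with few distinct values. The two coupling inequalities used in Theorem 5.2 are standard.

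For two interactive systems, Maurer, Pietrzak and Renner (2007) construct an optimal common part that does not depend on the party they interact with. This settles our problem for $J=2$ and motivates the trunk. See also Völlering (2016) and Lanzenberger and Maurer (2020). For large $J$, the new task is to keep sharing after the common part ends.

**Splitting methods.** The particle system is a version of the RESTART method of rare-event simulation (Villén-Altamirano and Villén-Altamirano, 1991; Dean and Dupuis, 2011). We postpone the choice of which copy survives, as in pivotal sampling (Deville and Tillé, 1998). This makes the weights an observable martingale. The moment bound uses the argument of Khas'minskii (1959) at each level. Actions are generated by the interval algorithm of Han and Hoshi (1997).

**Group Steiner trees.** A subtree that contains a path for each policy is a group Steiner tree, here with prescribed path laws. Garg, Konjevod and Ravi (2000) round the flow relaxation on a known tree with loss $O(\log N\log k)$, where $N$ is the largest group size. Halperin et al. (2007) prove an $\Omega(\log^2k)$ integrality ratio, and Theorem 5.4 uses their construction. In our problem $N$ can be exponential in $T$, the tree is unknown, and the marginals must be exact.

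## 3 Problem formulation

### 3.1 Stateful environment

The action set $\mathcal A$ has $K<\infty$ elements. Observations lie in a standard Borel space with at least two points. A history is $H_t=(O_0,A_1,O_1,\dots,A_t,O_t)$. An *environment* consists of a law for $O_0$ and arbitrary kernels
$$O_t\sim Q_t(\cdot\mid H_{t-1},A_t),\qquad t=1,\dots,T.$$
The reward $R_t$ is a function of $H_t$. A contextual bandit is the special case $O_0=X_1$ and $O_t=(R_t,X_{t+1})$. Markov decision processes and partially observed processes are also included.

### 3.2 Candidate policies and estimands

Policy $j\in\{0,\dots,J-1\}$, with $J\ge2$, draws $A_t$ from a measurable kernel $\pi_j(\cdot\mid H_{t-1})$. Its standalone trajectory law is $P_j$. Its total reward is $S_j=\sum_tR_t^j$, and its value is $\mathbb E S_j$.

Let $P_{j,t}$ be the law of the *prefix* $(H_{t-1},A_t)$ under policy $j$, and let $p_{j,t}$ be its density with respect to any common dominating measure. Define
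$$\Lambda_t=\int\max_jp_{j,t},\qquad \Gamma_t=\int\min_jp_{j,t},\qquad \Delta_t=\Lambda_t-\Gamma_t.$$
Then $0\le\Gamma_t\le1\le\Lambda_t\le J$. For two policies, $\Delta_t=2\,\mathrm{TV}(P_{0,t},P_{1,t})$.

### 3.3 Operational access

The initial observation is free, and the experimenter can evaluate $\pi_j(\cdot\mid h)$. A *round-$t$ query* submits a prefix $(h,a)$ and returns a fresh draw from $Q_t(\cdot\mid h,a)$.

Our design submits only histories it has already generated. It may return to such a history later and try another action. This is possible with sandbox snapshots, simulators, or raters who respond to a transcript. It is not possible with a live user who can receive only one action. Our lower bounds allow queries at arbitrary histories.

**Definition 3.1.** A *design* is a randomized procedure that makes finitely many adaptive queries almost surely and reports trajectories $H_T^0,\dots,H_T^{J-1}$. It is *exact* if $H_T^j\sim P_j$ for every $j$ in every environment.

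We write $N_t$ for the number of round-$t$ queries and $N(T)=\sum_tN_t$.

## 4 Trunk-and-Forest A/B Testing

### 4.1 The response tree

TFAB draws one initial observation, stores every answer, and never repeats a query. We may therefore imagine that one response has been drawn in advance for each action sequence of length at most $T$, recursively from the kernels $Q_t$. This gives a finite *response tree*.

Its nodes $h$ are histories, $|h|$ denotes depth, and $ha$ is the child reached by action $a$. A round-$t$ query *opens* a node of depth $t$. Define reach probabilities by
$$r_j(\mathrm{root})=1,\qquad r_j(ha)=r_j(h)\,\pi_j(a\mid h).$$
Once $h$ is open, all the numbers $r_j(ha)$ are known without opening $ha$.

### 4.2 The common trunk

Put $\varphi(h)=2\min_jr_j(h)-\max_jr_j(h)$. Starting from $g(\mathrm{root})=1$, define
$$g(ha)=\varphi(ha)_+\min\Big\{1,\frac{g(h)}{\sum_{a'}\varphi(ha')_+}\Big\},\qquad s(h)=g(h)-\sum_ag(ha),\tag{1}$$
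with $g(ha)=0$ if the denominator vanishes. Then $s\ge0$ and $0\le g\le\varphi_+\le\min_jr_j$.

The *trunk* is one path shared by all policies. At $h$, it moves to and opens $ha$ with probability $g(ha)/g(h)$. With the remaining probability $s(h)/g(h)$, it *breaks* at $h$.

After a break, policy $j$ is replaced by the residual policy
$$\pi_j'(a\mid h)=\frac{e_j(ha)}{e_j(h)+s(h)},\qquad e_j=r_j-g.\tag{2}$$
This is a probability vector because $\sum_ae_j(ha)=e_j(h)+s(h)$. If the denominator is zero, set $\pi_j'=\pi_j$ at $h$.

The next three subsections describe the *forest sampler*, which applies to any family of policies and any open starting node. We describe it for $(\pi_j)$ started at the root.

### 4.3 Fair-coin representation

Let $\bar r=J^{-1}\sum_jr_j$ and $\bar\pi(a\mid h)=\bar r(ha)/\bar r(h)$. Nodes with $\bar r=0$ are discarded. At $h$, divide $[0,1)$ into half-open intervals $I_a$ of lengths $\bar\pi(a\mid h)$.

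An action is encoded by the binary digits of a point of $[0,1)$. We read at least one digit, and stop when the dyadic interval read so far lies inside some $I_a$. Concatenating the digits of successive rounds gives a binary tree of strings $v$. A string *completes* $h$ if its last digit determines the last action of $h$. It is *terminal* if it completes a leaf.

Fair digits generate the policy $\bar\pi$. Policy $j$ generates digits by drawing $a\sim\pi_j(\cdot\mid h)$ and then a uniform point of $I_a$. Let $2^{-|v|}\rho_j(v)$ be the probability that its digits begin with $v$. If the current round began at $h$ and the current dyadic interval is $I$, then
$$\rho_j(v)=\sum_a\frac{|I\cap I_a|}{|I|}\,\frac{r_j(ha)}{\bar r(ha)}.$$
Call a function *harmonic* if its value at each nonterminal string is the average of its values at the two children. Each $\rho_j$ is nonnegative and harmonic, and $\sum_j\rho_j=J$.

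Define the level of a string by
$$\ell(v)=\Big\lceil\log_2\max_j\rho_j(v)\Big\rceil\in\{0,\dots,D\},\qquad D=\lceil\log_2J\rceil.$$
One digit can at most double $\rho_j$, so it raises the level by at most one.

### 4.4 Splitting and thinning

A *particle* $(v,k)$ sits at a string $v$ and has mass $2^{-k}$. Its *weight* for policy $j$ is $2^{-k}\rho_j(v)$.

**Algorithm 1: RUN$(v,k)$**, for $\ell(v)\le k+1$. Repeat the first applicable step until the call returns.

1. *Exit.* If $\ell(v)<k$, return $v$.
2. *Split and duel.* If $\ell(v)=k+1$, replace the particle by two particles $(v,k+1)$. Call RUN$(v,k+1)$ independently for each, obtaining $y_1$ and $y_2$. Then remove any exited particles of these two calls and choose $y\in\{y_1,y_2\}$ by a fair coin. If $y=\varnothing$, return $\varnothing$. Otherwise continue with the particle $(y,k)$.
3. *Deposit.* If $v$ is terminal, leave the particle there permanently and return $\varnothing$.
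4. *Move.* Append a fair digit to $v$.

An exited particle stays in place, with unchanged mass, until its duel. A node $h$ is opened only when a particle is about to move from, or be deposited at, a string that completes $h$.

The condition $\ell(v)\le k+1$ is preserved. Moves and deposits occur only when $k=\ell(v)$.

### 4.5 Exact selection

Set
$$\theta=\frac1{12(D+1)},\qquad n=\Big\lceil\frac{64\ln(4J)}{\theta}\Big\rceil=O(\log^2J).$$
A *forest* starts with $n$ particles at the empty string, each with $k=0$, and applies RUN to them one after another. At every stage let
$$M_j=\frac1n\sum_{\text{particles }(v,k)}2^{-k}\rho_j(v)\,\delta_v,$$
where waiting and deposited particles are included. Let $W_j$ be the total mass of $M_j$. Initially $W_j=1$.

If $|W_j-1|$ ever exceeds $1/4$, we *freeze* $M_j$ at its current value. The particles continue as before. Lemma A.3 shows that the final, possibly frozen, mass always lies in $[2/3,4/3]$.

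Grow two forests with independent coins on the same response tree, obtaining $(M_j,W_j)$ and $(M_j',W_j')$. Put
$$\beta_j=1-\frac{W_j}2,\qquad \mu_j=\beta_jM_j'+(1-\beta_jW_j')\frac{M_j}{W_j}.\tag{3}$$
Since $0\le\beta_jW_j'\le8/9$, this is a probability measure.

Policy $j$ draws a string from $\mu_j$ and finishes its trajectory from that string under its own conditional law. If $j$ was frozen in neither forest, the string is terminal and no further query is needed.

**Algorithm 2: TFAB.**

1. Follow the trunk. If it reaches depth $T$, report it for every policy.
2. If it breaks at $b$ and $J>4n+1$, apply the forest sampler to the residual policies from $b$.
3. If it breaks at $b$ and $J\le4n+1$, run the residual policies separately from $b$.

We write $C_J=\min\{J,4n+1\}=O(\log^2J)$.

The constants are not optimized: with this worst-case $n$, step 2 applies only for $J$ of order $10^6$ or more. The forest sampler remains exact for every $n\ge12$.

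## 5 Exactness and query efficiency

### 5.1 Exact trajectory marginals

**Theorem 5.1 (Exactness).** TFAB is exact. In particular, $S_j$ and $S_i-S_j$ are unbiased for the policy values and their contrasts whenever rewards are integrable.

### 5.2 Query cost and the scope of optimality

**Theorem 5.2 (Lower bound).** For every exact design, environment and round,
$$\mathbb E N_t\ge\max\{\Lambda_t,\,2-\Gamma_t\}\ge1+\Delta_t/2.$$

**Theorem 5.3 (Near-optimality over all designs).** For all policies, environments, horizons and rounds, TFAB satisfies
$$\mathbb E N_t\le1+4C_J\Delta_t.$$
Consequently, if $N^*(T)$ is the cost of any other exact design, then in every environment
$$\mathbb E N(T)-T\le8C_J\big(\mathbb E N^*(T)-T\big),\qquad C_J=O(\log^2J).$$

The factor does not depend on $T$, $K$ or the observation space. Because the bound holds in each round, it also covers query prices that vary with $t$.

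**Theorem 5.4 (Sharpness).** There is $c>0$ such that, for all large $J$, some family of $J$ distinct or repeated policies and some environment satisfy
$$\mathbb E N(T)-T\ge c\log^2J\sum_t\Delta_t>0$$
for every exact design.

Thus the optimal overhead lies between $\frac12\sum_t\Delta_t$ and $O(\log^2J)\sum_t\Delta_t$, and neither end can be improved in order. The lower end is attained for $J=2$ by the trunk $g=\min_jr_j$, followed by separate runs. Theorem 5.4 does not rule out a smaller competitive ratio proved against a finer benchmark than $\Delta_t$.

### 5.3 Nearby policies and per-round coupling

**Corollary 5.5 (Nearby policies).** Suppose some policy $\pi_*$ satisfies $|\pi_j(a\mid h)-\pi_*(a\mid h)|\le\varepsilon\,\pi_*(a\mid h)$ for all $j,h,a$. If $(2+\ln J)\varepsilon^2T\le1$, then in every environment TFAB has
$$\mathbb E N(T)\le T\big(1+O(\varepsilon\sqrt T\log^{5/2}J)\big).$$

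The next two results concern stationary multi-armed bandits, which are a special case of the model of Wen (2026). Following that paper, call a design *conditionally exact* if each policy's next action and reward have their standalone law given the joint past of all policies. TCAB has this property for every choice of trees. So does any multi-marginal coupling applied afresh in each round.

**Proposition 5.6 (Conditional exactness can cost a factor $J$).** For every $J$ and $\varepsilon>0$ there are $T$, $K$ and $J$ policies such that, in every stationary bandit,

- TFAB has $\mathbb E N(T)\le(1+\varepsilon)T$;
- every conditionally exact design has $\mathbb E N(T)\ge(1-\varepsilon)JT$, even if it is required to be exact only in stationary bandits.

A design that assumes stationarity can share a reward between different histories. For this reason TCAB can be far cheaper than TFAB on no-regret learners. Against all such designs, however, no guarantee like Theorem 5.3 is possible.

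**Proposition 5.7 (No uniform optimality under stationarity).** For all $J,T\ge2$ and $\varepsilon>0$ there are $J$ bandit policies with the following property. Every design that is exact in all stationary bandits has $\mathbb E N(T)\ge(1-\varepsilon)JT$ in some stationary bandit where another such design uses only $T+J-1$ queries.

### 5.4 Variance reduction for policy contrasts

**Theorem 5.8.** Suppose rewards lie in $[0,1]$.

(a) Under TFAB, $\operatorname{Var}(S_i-S_j)\le2T\sum_t\Delta_t$.

(b) The forest sampler started at the root is exact and has $\mathbb E N_t\le(4n+1)\Lambda_t$. Its final draws can be coupled so that, for all pairs simultaneously,
$$T^{-2}\operatorname{Var}(S_i-S_j)\le\mathbb P(H_T^i\ne H_T^j)\le12\,\mathrm{TV}(P_i,P_j)+2/J.$$

## 6 A consequence for group Steiner trees

**Corollary 6.1.** Consider a rooted tree with edge costs $c_e\ge0$ and $k\ge2$ groups of leaves. Suppose capacities $x_e$ support, for each group separately, a unit flow from the root to that group. A randomized algorithm with polynomial expected running time finds a rooted subtree that meets every group and has expected cost $O(\log^2k)\sum_ec_ex_e$.

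This removes the dependence on group size from the bound of Garg, Konjevod and Ravi (2000) and matches the lower bound of Halperin et al. (2007). To our knowledge, an $O(\log^2k)$ integrality ratio was previously established only for special classes, such as hierarchically well-separated trees.

## Appendix A. Splitting preliminaries

Throughout this appendix the response tree is fixed, and all randomness belongs to the design.

**Lemma A.1 (Martingales and visits).**

(a) For harmonic $f$, the sum $\sum_{(v,k)}2^{-k}f(v)$ over all particles is a martingale under exits, splits, duels, deposits and moves.

(b) A run from the empty string terminates almost surely and makes $O(JT\log(2K))$ moves in expectation. It opens each node $h$ with probability at most $2\max_jr_j(h)$.

*Proof.* (a) Exits, splits and deposits leave the sum unchanged. A move preserves its conditional mean because $f$ is harmonic. With $f(\varnothing)=0$, a duel replaces $2^{-k-1}(f(y_1)+f(y_2))$ by $2^{-k}f(y)$, which has the same conditional mean.

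(b) Fix a string $v$. Let $f(u)=2^{|u|-|v|}$ if $u$ is a prefix of $v$, including $v$ itself, and let $f(u)=0$ otherwise. Let $Z_v$ count the moves from $v$ and the deposits at $v$ made so far. Consider
$$\sum_{\text{undeposited }(u,k)}2^{-k}f(u)+2^{-\ell(v)}Z_v.$$
A move or deposit at $v$ transfers $2^{-\ell(v)}$ from the first term to the second. Every other operation preserves the conditional mean, as in (a). The expression is therefore a nonnegative martingale that starts at $2^{-|v|}$. Hence the final count satisfies
$$\mathbb E Z_v\le2^{\ell(v)-|v|}.\tag{4}$$

A round needs more than $m\ge1$ fair digits with probability at most $K2^{-m}$. Thus $\sum_v2^{-|v|}=O(T\log(2K))$. Since $2^{\ell(v)}\le2J$, summing (4) bounds the expected number of moves and deposits. Each split is followed at once by a move or a deposit, and accounts for at most one duel and two exits. So the run terminates.

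If $v$ completes $h$, then $\rho_j(v)=r_j(h)/\bar r(h)$, and so $2^{\ell(v)}\le2\max_jr_j(h)/\bar r(h)$. The numbers $2^{-|v|}$ over all such $v$ sum to $\bar r(h)$. Summing (4) over them proves the last claim. ∎

The next lemma is the reason that the horizon does not enter $C_J$.

**Lemma A.2 (Depth-free moment bound).** Cut the binary tree at any finite depth and declare the strings at that depth terminal. Fix $j$, and let $U$ be the total $j$-weight deposited by one run from the empty string. Then $\mathbb E U=1$ and $\mathbb E e^{\theta U}\le1+2\theta$.

*Proof.* Every iteration of RUN either ends the call or reaches a strictly longer string, and the recursion has at most $D+1$ levels. So all variables below are bounded. A particle with $k=0$ never exits, and Lemma A.1(a) gives $\mathbb E U=1$.

Let $U_{v,k}$ be the weight deposited during RUN$(v,k)$, including its recursive calls. By Lemma A.1(a),
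$$\mathbb E U_{v,k}\le2^{-k}\rho_j(v).$$
This is at most $2$ for every admissible $v$, and at most $1$ if $\ell(v)\le k$.

Put $c_k=e^{8\theta(D+1-k)}$, so that $1\le c_k\le e^{2/3}<2$ for $0\le k\le D+1$. We prove by downward induction on $k\le D$ that
$$\mathbb E e^{\theta U_{v,k}}-1\le c_k\theta\,\mathbb E U_{v,k}\qquad\text{whenever }\ell(v)\le k+1.\tag{5}$$

Let $\xi_i$ be the weight deposited in iteration $i$ of the loop of RUN$(v,k)$. We claim that, conditionally on the preceding iterations,
$$\mathbb E[e^{\theta\xi_i}-1]\le c_{k+1}(1+\theta)\theta\,\mathbb E\xi_i.\tag{6}$$

- For a move or an exit, $\xi_i=0$.
- For a deposit, $\xi_i\le1$, so $e^{\theta\xi_i}-1\le(1+\theta)\theta\xi_i$.
- For a split, which cannot occur when $k=D$, $\xi_i$ is the sum of two independent copies of some $U_{u,k+1}$ with mean $x\le1$. By induction, $y=\mathbb E e^{\theta U_{u,k+1}}-1\le c_{k+1}\theta x\le2\theta$. The left side of (6) is $(1+y)^2-1\le2y(1+\theta)$, and $\mathbb E\xi_i=2x$.

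This proves (6).

Let $B$ be the maximum of $\mathbb E e^{\theta U_{u,k}}$ over admissible $u$. After any iteration, the rest of the call is either empty or a fresh call with the same $k$. We use the telescoping identity
$$e^{\theta\sum_i\xi_i}-1=\sum_i(e^{\theta\xi_i}-1)\,e^{\theta\sum_{i'>i}\xi_{i'}}.$$
Condition the $i$th term on the first $i$ iterations, and then apply (6). This gives
$$\mathbb E e^{\theta U_{v,k}}-1\le B\,c_{k+1}(1+\theta)\theta\,\mathbb E U_{v,k}.\tag{7}$$

Since $\theta\le1/24$, maximizing over $v$ yields $B-1\le5\theta B$. Therefore
$$B(1+\theta)\le\frac{1+\theta}{1-5\theta}\le e^{8\theta},$$
and (7) implies (5). The case $k=0$ proves the lemma. ∎

**Lemma A.3 (Freezing is rare).** In one forest, the final value of $W_j$ always lies in $[2/3,4/3]$. Policy $j$ is frozen with probability at most $1/(2J)$.

*Proof.* A moving particle has weight $w\le1$, and its new weight lies in $[0,2w]$. The particles in a duel have weights at most $1/2$. Thus one operation changes $W_j$ by at most $1/n\le1/12$. This proves the first claim.

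For the second, first cut the tree as in Lemma A.2. That lemma gives $\mathbb E[e^{\theta U}-1-\theta U]\le\theta$. For $|\lambda|\le\theta$, comparison of power series gives
$$e^{\lambda U}-1-\lambda U\le(\lambda/\theta)^2(e^{\theta U}-1-\theta U).$$
Hence $\mathbb E e^{\lambda(U-1)}\le e^{\lambda^2/\theta}$.

Without freezing, $nW_j$ is a martingale whose final value is a sum of $n$ independent copies of $U$. Doob's inequality with $\lambda=\pm\theta/8$ gives
$$\mathbb P\big(\sup|W_j-1|>1/4\big)\le2e^{-n\theta/32+n\theta/64}\le\frac1{2J}.$$

The cut and uncut forests agree until a particle reaches the cut. By Lemma A.1(b), the probability of this event tends to zero as the depth of the cut grows. ∎

**Lemma A.4 (Forest sampler).** The forest sampler reports the leaf $z$ for policy $j$ with probability $r_j(z)$. Moreover,
$$\mathbb E N_t\le(4n+1)\sum_{|h|=t}\max_jr_j(h).$$

*Proof.* Fix $j$ and $z$. Let $q(v)$ be the conditional probability that policy $j$ ends at $z$, given that its digits begin with $v$. Set $q(v)=0$ if $\rho_j(v)=0$.

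Both $\rho_j$ and $\rho_jq$ are harmonic. The corresponding martingales are bounded up to the time of freezing, so optional stopping gives
$$\mathbb E W_j=1,\qquad \mathbb E M_j(q)=r_j(z).$$
The same holds for the second forest, which is independent of the first. By (3),
$$\mathbb E[\mu_j(q)\mid\text{first forest}]=\beta_jr_j(z)+(1-\beta_j)\frac{M_j(q)}{W_j}=\beta_jr_j(z)+\tfrac12M_j(q).$$
Since $\mathbb E\beta_j=1/2$, we obtain $\mathbb E\mu_j(q)=r_j(z)$.

By Lemma A.1(b), the $2n$ runs open at most $4n\sum_{|h|=t}\max_jr_j(h)$ nodes of depth $t$ in expectation. By Lemma A.3, the expected number of policies frozen in either forest is at most one. Each of them opens at most one more node of depth $t$. Finally, $\sum_{|h|=t}\max_jr_j(h)\ge1$. ∎

## Appendix B. Proofs of exactness and query cost

The law $P_{j,t}$ has density $r_j$ with respect to the measure formed from the environment kernels and counting measure on actions. Integrating against this measure is the same as summing over depth $t$ of the response tree and averaging over the tree. Hence
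$$\Lambda_t=\mathbb E\sum_{|h|=t}\max_jr_j(h),\qquad \Gamma_t=\mathbb E\sum_{|h|=t}\min_jr_j(h).$$
In the same way, $P_j=\mathbb E\sum_{|h|=T}r_j(h)\delta_h$.

It therefore suffices to prove the two theorems for a fixed response tree. In this appendix, $\Lambda_t$, $\Gamma_t$ and $\Delta_t$ denote the values for that tree.

Let $r_j^b(h)$ be the probability that $\pi_j'$ leads from $b$ to $h$. Write $b\prec h$ if $b$ is a strict ancestor of $h$.

**Proof of Theorem 5.1.** The trunk reaches $h$ with probability $g(h)$ and breaks there with probability $s(h)$. By (2), $e_j(ha)=(e_j(h)+s(h))\pi_j'(a\mid h)$. Since $e_j(\mathrm{root})=0$, induction on depth gives
$$e_j(h)=\sum_{b\prec h}s(b)\,r_j^b(h).$$
After a break, policy $j$ has the path law of $\pi_j'$. This follows from Lemma A.4 in step 2 of Algorithm 2 and is immediate in step 3. So policy $j$ reports the leaf $h$ with probability $g(h)+e_j(h)=r_j(h)$. ∎

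**Lemma B.1 (Trunk).** For every $t$,

(a) $\sum_{|h|=t}g(h)\ge2\Gamma_t-\Lambda_t\ge1-2\Delta_t$;

(b) $\sum_{|h|=t}\sum_{b\prec h}s(b)\max_jr_j^b(h)\le4\Delta_t$.

*Proof.* (a) Minima are superadditive and maxima are subadditive, so $\varphi(h)\ge\sum_a\varphi(ha)$. If $s(h)>0$, then $0<g(h)\le\varphi(h)$ and $s(h)=g(h)-\sum_a\varphi(ha)_+$. In all cases, therefore,
$$s(h)\le\varphi(h)-\sum_a\varphi(ha).$$
Sum over $|h|<t$. Both sides telescope, and we obtain
$$\sum_{|h|=t}g(h)\ge\sum_{|h|=t}\varphi(h)=2\Gamma_t-\Lambda_t=\Lambda_t-2\Delta_t.$$
Now use $\Lambda_t\ge1$.

(b) Fix the path $h_0,\dots,h_t=h$. Put
$$\alpha_{j,u}=\frac{s(h_u)}{e_j(h_u)+s(h_u)},\qquad \alpha_u=\min_j\alpha_{j,u},$$
with $\alpha_{j,u}=0$ when $s(h_u)=0$. Multiplying (2) along the path gives
$$s(h_u)\,r_j^{h_u}(h)\le e_j(h)\,\alpha_{j,u}\prod_{u<u'<t}(1-\alpha_{j,u'}).\tag{8}$$
Indeed, equality holds whenever the left side is positive.

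If $s(h_u)>0$, then $g\le2\min_jr_j-\max_jr_j$ at $h_u$. This says that $\max_je_j(h_u)\le2\min_je_j(h_u)$. Consequently $\alpha_u\le\alpha_{j,u}\le2\alpha_u$ for all $j$ and $u$. By (8),
$$\sum_{u<t}s(h_u)\max_jr_j^{h_u}(h)\le2\max_je_j(h)\sum_{u<t}\alpha_u\prod_{u<u'<t}(1-\alpha_{u'})\le2\max_je_j(h).$$
Finally, (a) gives $\sum_{|h|=t}\max_je_j(h)=\Lambda_t-\sum_{|h|=t}g(h)\le2\Delta_t$. ∎

**Proof of Theorem 5.3.** The trunk makes at most one round-$t$ query. Given a break at $b$ with $|b|<t$, the expected number of round-$t$ queries is at most
$$C_J\sum_{|h|=t,\ b\prec h}\max_jr_j^b(h).$$
For the forest sampler, this is Lemma A.4. For separate runs, it holds because they make at most $J$ such queries and the sum is at least one.

Weight this bound by $s(b)$ and apply Lemma B.1(b). We obtain $\mathbb E N_t\le1+4C_J\Delta_t$. The comparison with other designs follows from Theorem 5.2. ∎

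## Appendix C. Proofs of the lower bounds

**Lemma C.1 (Reported prefixes are queried).** Under an exact design, every reported prefix $(H_{t-1}^j,A_t^j)$ has almost surely been queried. Under a design that is exact in all stationary bandits, every reported arm has almost surely been queried in each such bandit.

*Proof.* Fix two distinct observations $o'$ and $o''$, and a countable algebra of Borel sets that separates prefixes. An unqueried prefix lies in some set of this algebra that contains none of the finitely many queries.

Suppose the first claim fails. Then for some $j$, $t$, set $B$ and $o\in\{o',o''\}$, the event
$$\{\text{no query lies in }B,\ \ (H_{t-1}^j,A_t^j)\in B,\ \ O_t^j\ne o\}$$
has positive probability.

Change $Q_t$ on $B$ so that it always returns $o$. The executions in the two environments can be coupled to agree until a query lies in $B$, so the event keeps its probability. Exactness in the new environment requires that probability to be zero, a contradiction.

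For bandits, let $B$ consist of all prefixes that end with a given arm, and change that arm in every round. The modified environment is again stationary. ∎

**Proof of Theorem 5.2.** Write $\zeta_j=(H_{t-1}^j,A_t^j)$. By Lemma C.1, $N_t$ is at least the number of distinct $\zeta_j$.

Partition the prefixes into sets $B_j$ such that $p_{j,t}$ is maximal on $B_j$. Then $N_t\ge\sum_j\mathbf 1\{\zeta_j\in B_j\}$, and the right side has mean $\Lambda_t$.

Next partition them into sets $B_j'$ such that $p_{j,t}$ is minimal on $B_j'$. The probability that all $\zeta_j$ coincide is at most $\sum_j\mathbb P(\zeta_j\in B_j')=\Gamma_t$. Hence $\mathbb E N_t\ge2-\Gamma_t$.

The average of the two bounds is $1+\Delta_t/2$. ∎

**Proof of Theorem 5.4.** By repeating policies, we may assume $J=8^m$ with $m$ large.

*The instance.* Following Halperin et al. (2007), take a complete $d$-ary tree of depth $m$, here with $d=m^5$. For each policy, mark every edge independently with probability $1/2$.

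There are $m$ phases, and phase $i$ lasts $2^{m-i}$ rounds, so $T=2^m-1$. In the first round of each phase, a policy descends along a uniformly chosen edge among those marked for it. In the other rounds it plays a fixed action. Observations are constant.

*The size of $\Delta_t$.* By Hoeffding's inequality, a given node has fewer than $(1-1/m)d/2$ marked child edges for a given policy with probability at most $e^{-m^3/2}$. There are $e^{O(m\log m)}$ node–policy pairs, so with probability $1-o(1)$ this never happens. In that case $\Lambda_t\le2^i(1-1/m)^{-m}\le4\cdot2^i$ during phase $i$, and
$$\sum_t\Delta_t\le4m2^m.\tag{9}$$

*Cheap subtrees miss some policy.* Fix a union $S$ of root-to-leaf paths. Let $n_i$ be its number of nodes at depth $i$, and put $\operatorname{cost}(S)=\sum_{i=1}^mn_i2^{-i}$.

Let $e^{-x_v}$ be the probability that, for one policy, $S$ contains no fully marked path from $v$ to a leaf. Then $x_v=\infty$ at leaves. At other nodes,
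$$x_v=\sum_{u\text{ child of }v\text{ in }S}-\ln\frac{1+e^{-x_u}}2.$$
For $\eta\in[0,1]$, Jensen's inequality with weights $(1\pm\eta)/2$ gives
$$-\ln\frac{1+e^{-x}}2\le\frac{1-\eta}2\,x+\mathrm{KL}\Big(\frac{1-\eta}2\,\Big\|\,\frac12\Big)\le\frac{1-\eta}2\,x+\eta^2,$$
with the convention $0\cdot\infty=0$.

For children at depth $i$, choose $1-\eta_i=\big(\frac{m-i}{m-i+1}\big)^2$. Then
$$\eta_m=1,\qquad \eta_i\le\frac2{m-i+1},\qquad \prod_{i'<i}(1-\eta_{i'})=\frac{(m-i+1)^2}{m^2}.$$
Unrolling the recursion gives
$$x_{\rm root}\le\sum_in_i\,\eta_i^2\prod_{i'<i}\frac{1-\eta_{i'}}2\le\frac8{m^2}\operatorname{cost}(S).$$

If $\operatorname{cost}(S)\le m^3/16$, then $e^{-x_{\rm root}}\ge2^{-m}$. Such an $S$ contains a marked path for all $8^m$ policies with probability at most $\exp(-4^m)$. It also has at most $2^mm^3$ leaves, so the number of such sets is at most $(d^m+1)^{2^mm^3}=\exp(o(4^m))$.

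*Conclusion.* We can therefore fix the marks so that (9) holds and no such $S$ contains a marked path for every policy. The paths reported by an exact design are almost surely marked. Let $S$ be their union. By Lemma C.1,
$$N(T)\ge\sum_i2^{m-i}n_i>2^mm^3/16.$$
For large $m$, this and (9) give $\mathbb E N(T)-T\ge(m^2/128)\sum_t\Delta_t$. The sum is positive, because no single path is marked for all policies. ∎

**Proof of Proposition 5.6.** Let $m$ be large, $\eta=m^{-3/4}$ and $T=m^2$. In each of the first $m$ rounds, policy $j$ plays arm $1$ with probability $1/2+j\eta$ and arm $0$ otherwise. If its resulting action string is $w$, then in each round $t>m$ it plays a separate arm labelled $(w,t)$.

Under a conditionally exact design, two policies disagree in each early round with conditional probability at least $\eta$. Their strings therefore coincide with probability at most $e^{-m^{1/4}}$. By Lemma C.1,
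$$\mathbb E N(T)\ge J(T-m)\big(1-J^2e^{-m^{1/4}}\big).$$

On the other hand, $\mathrm{KL}(P_j\|P_0)\le4mJ^2\eta^2$. Pinsker's inequality gives
$$\Delta_t\le2\sum_{j\ge1}\mathrm{TV}(P_j,P_0)\le3J^2m^{-1/4}.$$
Apply Theorem 5.3 and let $m\to\infty$. ∎

**Proof of Proposition 5.7.** Rewards lie in $\{1,\dots,L\}$. Policy $j$ first plays an arm $(j,u)$, with $u$ uniform in $\{1,\dots,L\}$. If it receives the reward $w$, it then plays separate arms $[w,2],\dots,[w,T]$.

Given permutations $\sigma_j$ of $\{1,\dots,L\}$, consider the bandit in which arm $(j,u)$ returns $\sigma_j(u)$ and all other arms return $1$.

A design tuned to $\sigma$ draws $w$ uniformly and starts policy $j$ at $(j,\sigma_j^{-1}(w))$. It queries each arm that is played once and shares the answer. No policy repeats an arm, so this design is exact in every stationary bandit. Under $\sigma$ it uses $J+T-1$ queries.

Now fix any design that is exact in stationary bandits, and draw the $\sigma_j$ independently and uniformly. Among its first $JT$ queries, two distinct first-round arms return the same value with probability at most $(JT)^2/(L-JT)$.

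Suppose there is no such collision and the design stops after fewer than $JT$ queries. By Lemma C.1 and exactness, its $J$ reported values of $w$ are distinct. The reported trajectories then contain $JT$ distinct arms, which contradicts Lemma C.1.

For large $L$, the cost averaged over $\sigma$ is therefore at least $(1-\varepsilon)JT$. Some $\sigma$ attains this bound. ∎

## Appendix D. Proofs of the remaining results

**Proof of Corollary 5.5.** Let $L_{j,t}$ be the likelihood ratio of policy $j$ to $\pi_*$ after $t$ actions. Under $\pi_*$ it is a martingale with $L_{j,0}=1$ and $|L_{j,t}-L_{j,t-1}|\le\varepsilon L_{j,t-1}$.

We use the following inequality of Rio (2009): if $p\ge2$ and $\mathbb E[V\mid Y]=0$, then
$$\|Y+V\|_p^2\le\|Y\|_p^2+(p-1)\|V\|_p^2.$$
Take $p=2+\ln J$. One application gives $\|L_{j,t}\|_p^2\le(1+p\varepsilon^2)^t$. A second gives
$$\|L_{j,t}-1\|_p^2\le(1+p\varepsilon^2)^t-1\le2p\varepsilon^2t.$$
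Hence
$$\Delta_t\le2\,\mathbb E\max_j|L_{j,t}-1|\le2J^{1/p}\varepsilon\sqrt{2pt}\le8\varepsilon\sqrt{pt}.$$
Now apply Theorem 5.3. ∎

**Proof of Theorem 5.8.** (a) All round-$t$ rewards agree if the trunk reaches depth $t$. By Lemma B.1(a), this fails with probability at most $2\Delta_t$. By the Cauchy–Schwarz inequality,
$$\mathbb E(S_i-S_j)^2\le T\sum_t\mathbb E(R_t^i-R_t^j)^2\le2T\sum_t\Delta_t.$$

(b) Exactness and the cost bound follow by averaging Lemma A.4 over the response tree.

Given the forests, the measures $\mu_j$ are known. By Kleinberg and Tardos (2002) or Angel and Spinka (2019), they have a coupling under which each pair of draws differs with probability at most $\|\mu_i-\mu_j\|_1$.

With probability at least $1-2/J$, neither $i$ nor $j$ is frozen. On this event, equal draws give equal trajectories. Put $x=\|M_i-M_j\|_1$ and $x'=\|M_i'-M_j'\|_1$. From (3),
$$\mu_i-\mu_j=(\beta_iM_i'-\beta_jM_j')-(\beta_iW_i'-\beta_jW_j')\frac{M_i}{W_i}+(1-\beta_jW_j')\Big(\frac{M_i}{W_i}-\frac{M_j}{W_j}\Big).$$
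All masses lie in $[2/3,4/3]$. The first two terms therefore have norm at most $\frac23(x+x')$ each, and the third has norm at most $3x$.

On the same event, $M_i$ and $M_j$ consist of all the deposits of their forest. By (4), the expectations of $x$ and $x'$ over this event are each at most
$$\sum_{v\text{ terminal}}2^{-|v|}|\rho_i(v)-\rho_j(v)|=\sum_{|h|=T}|r_i(h)-r_j(h)|.$$
The average of this quantity over the response tree is $2\,\mathrm{TV}(P_i,P_j)$. Thus
$$\mathbb P(H_T^i\ne H_T^j)\le\tfrac{34}3\mathrm{TV}(P_i,P_j)+2/J.$$
The variance bound follows from $|S_i-S_j|\le T\,\mathbf 1\{H_T^i\ne H_T^j\}$. ∎

**Proof of Corollary 6.1.** Treat the $k$ unit flows as the reach probabilities of $J=k$ policies. Lemmas A.1–A.3 do not require the leaves to have equal depth.

Grow one forest and buy the edge above each opened node. These edges form a rooted subtree. By Lemma A.1(b), its expected cost is at most $2n\sum_ec_ex_e$, and the expected running time is polynomial.

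If group $j$ is not frozen, then the final $W_j$ is positive. Some particle was therefore deposited at a leaf of that group.

For each frozen group, buy its cheapest path from the root. This path costs no more than the average path under the group's flow, which costs at most $\sum_ec_ex_e$. By Lemma A.3, the expected number of frozen groups is at most $1/2$.

The total expected cost is at most $(2n+1)\sum_ec_ex_e$, and $n=O(\log^2k)$. ∎
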